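\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{How Far Diminishing Returns Can Fail in the\\ Quantization of Prior Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian hypothesis testing is considered with the prior probabilities of a population quantized to $K$ categories. The least mean Bayes risk error is nonincreasing in $K$, and with two hypotheses it is convex. Failure of convexity is measured by the number of extra categories that one quantizer needs in order to match time sharing with $K$ categories on average. In the worst case over tests and populations, this number is shown to be $\Theta(\sqrt K)$ for three hypotheses and $\Theta(K)$ for four or more. It never exceeds $K/3+1$, and the constant $1/3$ is approached as the number of hypotheses grows. For $M\ge3$ hypotheses and populations confined to a closed ball on which the Bayes risk is smooth with negative definite Hessian, the worst case is $\Theta(K^{(M-2)/(M-1)})$. The populations in the lower bounds depend on $K$. They also show that an optimal division of memory can favor one of two groups with the same size and the same distribution.
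\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{uppose} that a decision maker must choose among $M$ hypotheses about each member of a population, and that every member has its own vector of prior probabilities. The decision maker can remember only $K$ such vectors, so each member is placed in a category and tested with the prior of that category. Varshney and Varshney \cite{VV} introduced this model and measured its performance by the mean Bayes risk error (MBRE). They proved that the least achievable MBRE, $D^*(K)$, is nonincreasing in $K$. They then divided a budget of categories between two social groups and obtained a model of discrimination against the smaller group.

How a budget should be divided depends on more than monotonicity. If $D^*$ is convex, each new category is worth no more than the last. A referee who meets two statistically identical groups of players equally often then does best by splitting the budget evenly. If $D^*$ is not convex, the referee may do strictly better by knowing one group well and the other poorly.

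In this paper, we determine how far the monotonicity result of \cite{VV} can be strengthened toward convexity. Let $\bar D$ be the lower convex envelope of $D^*$. The \emph{convexity defect} $\Gamma(K)$ is the least $j\ge0$ with $D^*(K+j)\le\bar D(K)$. Its largest value over all likelihoods, costs, and populations is as follows.
\begin{center}
\begin{tabular}{c|ccc}
number of hypotheses & $M=2$ & $M=3$ & $M\ge4$\\ \hline
largest $\Gamma(K)$ & $0$ & $\Theta(\sqrt K)$ & $\Theta(K)$
\end{tabular}
\end{center}
The first entry is known, and we prove the other two. The linear defect occurs for a test made of two copies of the Gaussian example of \cite{VV}. The defect is always at most $K/3+1$, and no smaller coefficient of $K$ is valid for all $M$. If $M\ge3$ and the population is confined to a closed ball on which the Bayes risk is smooth with negative definite Hessian, the largest defect is $\Theta(K^{(M-2)/(M-1)})$. In all of the lower bounds, the test is fixed and the population depends on $K$. Thus, although the optimality conditions of \cite{VV} carry over to $M$-ary testing, the allocation problem changes at $M=3$ and again at $M=4$.

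Previous work settles the binary case. Bayes risk error is a Bregman divergence \cite{V11}, and the optimal cost of one-dimensional Bregman clustering is convex in the number of clusters because of the Monge property \cite{AST,GLM}. It is also well known in bit allocation that operational distortion curves need not be convex \cite{SG}. High-rate theory, recently developed rigorously for Bregman divergences \cite{BP}, gives the leading term of $D^*(K)$ for a fixed population, but does not bound the defect uniformly over populations. We know of no earlier determination of the order of the defect in a fixed dimension above one, even for squared error.

Several of our tools come from approximation algorithms. Combining two solutions that share a Lagrange multiplier is a standard device in facility location \cite{JV}, and the resulting factor $4/3$ is known for partial covering, along with matching examples \cite{KPS,Mestre}. Our sublinear upper bounds use planar exchange graphs as in \cite{MR,CDRS} and the Voronoi separators of Bhattiprolu and Har-Peled \cite{BH}. Separators of the latter kind were applied to $k$-means with $(1+\epsilon)k$ centers in \cite{BV}. The main construction of this paper is a population with exactly two efficient categorizations, of very different sizes, such that any mixture of the two pays for its interface. It draws on the two-state gadgets used in hardness proofs for $k$-means \cite{MNV}, on dual prices for facility location \cite{JV}, and on the argument of Peierls \cite{Peierls}.

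Section~\ref{sec:defs} defines the defect and relates Bayes risk error to weighted squared error. Section~\ref{sec:binary} treats two hypotheses. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:examples} gives the matching examples. Section~\ref{sec:impl} returns to the division of memory between groups, and Section~\ref{sec:conc} lists questions that remain.

\section{Bayes Risk Error and the Convexity Defect}
\label{sec:defs}

A \emph{test} consists of likelihoods for an observation $Y$ under hypotheses $h_0,\ldots,h_{M-1}$, together with finite non-negative costs. For each point $a$ of the probability simplex, fix a Bayes rule for the prior $a$, and let $r(a)\in\mathbb R^M$ list its expected costs under the $M$ hypotheses. The Bayes risk and the Bayes risk error are
\[
J(p)=\langle p,r(p)\rangle,\qquad d(p,a)=\langle p,r(a)\rangle-J(p)\ge0 .
\]
A \emph{population} is the distribution of a random prior $P$. For a finite codebook $S$, write $d(p,S)=\min_{a\in S}d(p,a)$, with $d(p,\emptyset)=\infty$. Set
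\[
D(S)=\mathrm E[d(P,S)],\qquad D^*(K)=\inf_{|S|\le K}D(S).
\]

Three elementary properties are used throughout.
\begin{itemize}
\item[(P1)] If $y\ne z$ lies on the segment from $z$ to $p$ and $d(y,u)\le d(y,z)$, then $d(p,u)\le d(p,z)$. This is because $d(\cdot,u)-d(\cdot,z)$ is linear, non-negative at $z$, and non-positive at $y$.
\item[(P2)] By linearity, the conditional mean $\bar p$ of a cell $C$ is an optimal representation point for it. The cell then contributes $\Pr[C]J(\bar p)-\mathrm E[J(P)1_C]$ to the MBRE.
\item[(P3)] The functions $d(\cdot,S)$ have a common Lipschitz constant. Hence each $D^*(K)$ is continuous under weak convergence of the population.
\end{itemize}

\begin{definition}
Let $\bar D(K)$ be the infimum of $(1-\theta)D^*(K_1)+\theta D^*(K_2)$ over positive integers $K_1\le K\le K_2$ and $\theta\in[0,1]$ with $(1-\theta)K_1+\theta K_2=K$. The convexity defect is
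\[
\Gamma(K)=\min\{j\ge0: D^*(K+j)\le\bar D(K)\}.
\]
\end{definition}

The quantity $\bar D(K)$ is the MBRE of time sharing between two quantizers with $K$ categories on average. The defect vanishes for all $K$ exactly when $D^*$ is convex.

\begin{definition}
A test is \emph{nondegenerate} if $J$ is twice continuously differentiable near some interior point $p^*$ of the simplex, and its Hessian at $p^*$ is negative definite along the simplex.
\end{definition}

Two Gaussian tests serve as examples. Both assign unit cost to errors and zero cost to correct decisions.

In the \emph{orthogonal test}, $Y$ is the $m$th unit vector of $\mathbb R^M$ plus standard Gaussian noise under $h_m$. Consider the optimal probability of a correct decision as a homogeneous function of $p$ on the positive orthant. Its derivative in $p_m$ is the conditional probability of correctly deciding $h_m$, which is smooth and has a negative derivative in every other coordinate. Its Hessian $H$ therefore has negative off-diagonal entries, and $Hp=0$. So $\operatorname{diag}(p)H\operatorname{diag}(p)$ is the Laplacian of a complete graph with positive weights. The kernel of $H$ is spanned by $p$, and the test is nondegenerate at every interior point.

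In the \emph{paired test}, the observation under $h_m$ consists of $\lfloor m/2\rfloor$ and a Gaussian variable with mean $m\bmod 2$ and variance one. The pair containing the true hypothesis is revealed, and what remains is the binary example of \cite[Sec.~V]{VV}. If $J_2$ is the Bayes risk of that example, then $J_2''(1/2)<0$ and
\begin{equation}
\label{eq:paired}
J(p)=\sum_{i=0}^{\lfloor M/2\rfloor-1}(p_{2i}+p_{2i+1})\,J_2\!\left(\frac{p_{2i}}{p_{2i}+p_{2i+1}}\right),
\end{equation}
where a pair of probability zero contributes zero.

Our examples are built first for weighted squared error.

\begin{definition}
A \emph{configuration} in $\mathbb R^k$ is a finite set of atoms. An atom $x$ has a position $(x_1,\ldots,x_k)$ and non-negative weights $\omega_{x,1},\ldots,\omega_{x,k}$, not all zero. For a cluster $C$ of atoms, let
\[
q_x(a)=\sum_{i=1}^k\omega_{x,i}(a_i-x_i)^2,\qquad \cost(C)=\min_{a\in\mathbb R^k}\sum_{x\in C}q_x(a).
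\]
Let $Q(K)$ be the least total cost of a partition into at most $K$ clusters. The configuration is \emph{isotropic} if each atom has the same weight in all coordinates.
\end{definition}

\begin{lemma}
\label{lem:transfer}
Fix a configuration in $\mathbb R^k$ and a test. Assume either that (i) the configuration is isotropic and the test is nondegenerate with $M=k+1$, or that (ii) the test is the paired test with $M\ge2k$. Then $Q$ is a pointwise limit of positive multiples of the functions $D^*$ of populations with smooth positive densities. In case (i), the densities may instead be taken to be supported in any given neighborhood of $p^*$.
\end{lemma}

\begin{IEEEproof}
In case (i), write $J(p^*+u)$ as an affine function minus $|Lu|^2+o(|u|^2)$, where $L$ maps the tangent space of the simplex isomorphically onto $\mathbb R^k$. Place atom $x$ at $p^*+\epsilon L^{-1}x$, with probability proportional to its weight.

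In case (ii), form for each atom the vector whose $i$th pair of entries is
\[
\omega_{x,i}\left(\tfrac12+\epsilon x_i,\ \tfrac12-\epsilon x_i\right),\qquad i=1,\ldots,k,
\]
and whose remaining entries are zero. Normalize it to a prior, and give that prior probability proportional to $\sum_i\omega_{x,i}$.

Expand the expression in (P2) to second order, using \eqref{eq:paired} in case (ii). The affine terms cancel. A cluster $C$ contributes $\beta\epsilon^2\cost(C)+o(\epsilon^2)$, with $\beta>0$ independent of $C$. There are finitely many partitions, so $D^*(K)/(\beta\epsilon^2)\to Q(K)$. By (P3), these finite populations can be replaced by sufficiently close densities.
\end{IEEEproof}

In particular, any finite collection of strict homogeneous linear inequalities among values of $Q$ also holds for $D^*$ for a suitable population.

\section{Two Hypotheses}
\label{sec:binary}

With two hypotheses, monotonicity can be strengthened to convexity, and convexity is essentially the only restriction on the shape of $D^*$. Part (a) below is known \cite{AST,GLM}. Its short proof is included because Section~\ref{sec:upper} extends the exchange on which it rests.

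\begin{theorem}
\label{thm:binary}
Let $M=2$.
\begin{itemize}
\item[(a)] For every test and population, $D^*$ is convex.
\item[(b)] For every nondegenerate test and all $g_1\ge\cdots\ge g_n>0$, the function $K\mapsto\sum_{j=K}^n g_j$ is a pointwise limit of positive multiples of functions $D^*$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Take codebooks $A$ and $B$ with $K-1$ and $K+1$ points, repeating points if necessary. Sort the $2K$ points. Let $S$ contain those in odd positions and $S'$ those in even positions. By (P1) with $u=y$, the values $d(p,\cdot)$ along the list are first nonincreasing and then nondecreasing. The two smallest values therefore occur in adjacent positions, so
\[
d(p,S)+d(p,S')\le d(p,A)+d(p,B).
\]
It follows that $2D^*(K)\le D^*(K-1)+D^*(K+1)$.

(b) Put atom $0$ at the origin with weight one, and atom $j$ at $L^j$ with weight $g_jL^{-2j}$. As $L\to\infty$, the atom of least index $i$ in a cluster $C$ carries almost all of its weight. The identity
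\[
\cost(C)=\frac{\sum_{\{x,y\}\subseteq C}\omega_x\omega_y(x-y)^2}{\sum_{x\in C}\omega_x}
\]
then gives $\cost(C)\to\sum_{j\in C\setminus\{i\}}g_j$. A partition into $K$ clusters avoids exactly $K-1$ of the terms $g_j$, and it can avoid the largest ones. Lemma~\ref{lem:transfer} completes the proof.
\end{IEEEproof}

\section{Upper Bounds on the Defect}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
The following hold for all $K\ge1$.
\begin{itemize}
\item[(a)] For every $M$, test, and population, $\Gamma(K)\le K/3+1$.
\item[(b)] For $M=3$ and every test and population, $\Gamma(K)\le C\sqrt K$, where $C$ is an absolute constant.
\item[(c)] Let $M\ge3$. Suppose that the population is supported in a compact convex subset $\Omega$ of the simplex and that, for some $c_1,c_2>0$,
\begin{equation}
\label{eq:quad}
c_1|p-a|^2\le d(p,a)\le c_2|p-a|^2,\qquad p,a\in\Omega .
\end{equation}
Then $\Gamma(K)\le CK^{(M-2)/(M-1)}$, where $C$ depends only on $M$ and $c_2/c_1$.
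\end{itemize}
\end{theorem}

By Taylor's theorem, \eqref{eq:quad} holds whenever $J$ has a continuous negative definite Hessian on a neighborhood of $\Omega$. For the orthogonal test, any compact convex subset of the interior qualifies. In parts (a) and (b), we let $\Omega$ denote the whole simplex.

\subsection{Two Codebooks on a Supporting Line}

Assume that $\bar D(K)<D^*(K)$, as otherwise $\Gamma(K)=0$. When $K_2\to\infty$, the chord value in the definition of $\bar D(K)$ tends to $D^*(K_1)\ge D^*(K)$. The infimum is therefore attained by some $K_1<K<K_2$, and the chord has slope $-\lambda<0$. Moreover,
\begin{equation}
\label{eq:line}
D^*(j)\ge\bar D(K)-\lambda(j-K)\quad\text{for all }j\ge1,
\end{equation}
with equality at $K_1$ and $K_2$. Indeed, a point below this line could replace one endpoint and lower the chord.

Fix $0<\epsilon<\lambda$. By (P2), there are codebooks $A,B\subset\Omega$, of sizes at most $K_1$ and $K_2$, whose MBREs are within $\epsilon$ of $D^*(K_1)$ and $D^*(K_2)$. By \eqref{eq:line}, their sizes are exactly $K_1$ and $K_2$.

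\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $\theta=(K-K_1)/(K_2-K_1)$. Add to $A$ a uniformly random set of $\lceil\theta K_2\rceil$ points of $B$. For each $p$, the best point of $B$ is included with probability at least $\theta$. The expected MBRE is thus at most $(1-\theta)D(A)+\theta D(B)$, and the codebook has at most $K+\theta K_1+1$ points. Letting $\epsilon\to0$ gives $\Gamma(K)\le\theta K_1+1$.

We also have $\Gamma(K)\le K_2-K=(1-\theta)(K_2-K_1)$. If $g$ is the smaller of $\theta K_1$ and $(1-\theta)(K_2-K_1)$, then
\[
K=K_1+\theta(K_2-K_1)\ge g\left(\frac1\theta+\frac1{1-\theta}-1\right)\ge3g .
\]
Hence $\Gamma(K)\le g+1\le K/3+1$.
\end{IEEEproof}

\subsection{Exchange Across a Separator}

To do better, we use $B$ in one part of the simplex and $A$ in the rest.

\begin{definition}
A finite set $T$ \emph{separates} $X$ from $X'$ if
\[
d(p,T)\le\max\{d(p,x),d(p,x')\}\quad\text{for all }p\in\Omega,\ x\in X,\ x'\in X'.
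\]
\end{definition}

\begin{lemma}
\label{lem:exchange}
Let $C_0\ge1$ and $0<\gamma\le1$. Suppose that for every finite $Z\subset\Omega$ and every integer $1\le m\le|Z|$, some $X\subseteq Z$ with $m\le|X|\le C_0m$ is separated from $Z\setminus X$ by at most $C_0m^\gamma$ points. Then $\Gamma(K)\le CK^\gamma$, where $C$ depends only on $C_0$ and $\gamma$.
\end{lemma}

\begin{IEEEproof}
Let $Z=A\cup B$ and $\nu(X)=|B\cap X|-|A\cap X|$. Suppose first that $T$ separates $X$ from $Z\setminus X$, and form
\[
S=(A\setminus X)\cup(B\cap X)\cup T,\qquad S'=(A\cap X)\cup(B\setminus X)\cup T .
\]
Given $p\in\Omega$, consider its best point in $A$ and its best point in $B$. If both are in $X$ or both are outside $X$, then one belongs to $S$ and the other to $S'$. Otherwise, one of $S,S'$ contains both, and the other contains a point of $T$ at least as good as the worse of the two. In either case $d(p,S)+d(p,S')\le d(p,A)+d(p,B)$.

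Since $|S'|\le K_2-\nu(X)+|T|$, inequality \eqref{eq:line} gives $D(S')\ge D^*(K_2)+\lambda(\nu(X)-|T|)$. Therefore
\begin{equation}
\label{eq:hybrid}
|S|\le K_1+\nu(X)+|T|,\qquad D(S)\le D^*(K_1)-\lambda(\nu(X)-|T|)+2\epsilon .
\end{equation}

Let $s=\lceil C_1K^\gamma\rceil$, with $C_1$ chosen below. We show that $\Gamma(K)\le2s$. We may assume that $s\le K$, by Theorem~\ref{thm:upper}(a), and that $K+s\le K_2$. Put $t=K-K_1+s$, so that $t\le\min\{2K,K_2-K_1\}$. It suffices to find $X$ and $T$ with $\nu(X)=t$ and $|T|\le s$. Then \eqref{eq:hybrid} gives $|S|\le K+2s$ and $D(S)\le\bar D(K)+2\epsilon$, and $\epsilon$ is arbitrary.

Apply the hypothesis with $m=\min\{|Z|,4K\}$, obtaining a set $W$ of at most $4C_0K$ points and a separator $T$. Either $W=Z$ and $\nu(W)=K_2-K_1$, or $\nu(W)\ge4K-2K_1$. In both cases $\nu(W)\ge t$. Starting from $X=\emptyset$, we maintain the following conditions: $T$ separates each two of the disjoint sets $X$, $W$, and $Z\setminus(X\cup W)$, and
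\[
\nu(X)\le t\le\nu(X\cup W).
\]

While $|W|\ge2C_0$, apply the hypothesis to $W$ with $m=\lfloor|W|/(2C_0)\rfloor$. This splits $W$ into $W'$ and $W''$, each of size at most $(1-1/(4C_0))|W|$. Add the new separator to $T$. If $\nu(X\cup W')\ge t$, replace $W$ by $W'$. Otherwise, add $W'$ to $X$ and replace $W$ by $W''$. The conditions are preserved.

Once $|W|<2C_0$, add all of $W$ to $T$; a point separates itself from every other point. Move points of $W$ into $X$ one at a time until $\nu(X)=t$. This happens because each move changes $\nu$ by at most one. The separator sizes are bounded by a geometric series, so $|T|\le C_1K^\gamma$ for a constant $C_1$ depending only on $C_0$ and $\gamma$.
\end{IEEEproof}

\subsection{Three Hypotheses}

We use Frederickson's division theorem \cite{Fred}. It provides an absolute constant $C_2\ge1$ with the following property. For every planar graph on $n$ vertices and every integer $1\le r\le n$, the vertices can be covered by at most $C_2n/r$ regions so that each edge lies within a region, each region has at most $C_2r$ vertices, and each region has at most $C_2\sqrt r$ vertices that belong to other regions.

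\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(b)]
We verify the hypothesis of Lemma~\ref{lem:exchange} with $\gamma=1/2$. For $z\in Z$ and $\delta>0$, let
\[
r_\delta(z)=r(z)+\delta\left(|z|^2(1,1,1)-2z\right).
\]
Then $\langle p,r_\delta(z)\rangle=J(p)+d(p,z)+\delta(|p-z|^2-|p|^2)$. When $p\in Z$, this is minimized only by $z=p$. So the points $r_\delta(z)$ are the distinct vertices of a polytope in $\mathbb R^3$.

The edge graph of this polytope is planar. In the graph of any polytope, the vertices at which a linear function is at most a given level induce a connected subgraph. This is because every vertex has a descending path to the minimizing face, and the graph of that face is connected. Fix a graph on $Z$ that arises for a sequence of values $\delta\to0$.

For $X\subseteq Z$, let $T$ be the set of vertices of $X$ that have a neighbor outside $X$. Given $p$, $x\in X$, and $x'\in Z\setminus X$, there is a path from $x$ to $x'$ on which $\langle p,r_\delta(\cdot)\rangle$ never exceeds the larger of its two end values. The path meets $T$. Letting $\delta\to0$ shows that $T$ separates $X$ from $Z\setminus X$.

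If $\lceil C_2m\rceil>|Z|$, take $X=Z$. Otherwise apply the division theorem with parameter $\lceil C_2m\rceil$, and let $X$ be a largest region. It has at least $m$ and at most $O(m)$ vertices. Every vertex of $T$ belongs to another region, so $|T|=O(\sqrt m)$.
\end{IEEEproof}

\subsection{Locally Quadratic Bayes Risk Error}

The next proof adapts the separator construction of \cite{BH} to Bayes risk error.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(c)]
Let $k=M-1$ and $\kappa=\sqrt{c_1/c_2}$. We verify the hypothesis of Lemma~\ref{lem:exchange} with $\gamma=1-1/k$. If $m=1$, let $X=T$ be a single point. Otherwise, take a smallest closed ball containing at least $m$ points of $Z$, and use its radius as the unit of length. The concentric ball of radius $3$ is covered by $13^k$ balls of radius $1/2$, so it contains at most $13^km$ points of $Z$.

Choose a concentric sphere with radius uniform in $(1,2)$. Let $X$ be the part of $Z$ inside it, so that $m\le|X|\le13^km$. Let $\Sigma$ be the intersection of the sphere with $\Omega$, and put $\delta_j=2^{-j}m^{-1/k}$. Form $T$ from
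\begin{itemize}
\item a maximal subset of $\Sigma$ with pairwise distances at least $\kappa\delta_0$; and
\item for each $j\ge0$ and each $z\in Z$ within $\delta_j$ of the sphere, a maximal subset of $\{y\in\Sigma:|y-z|\le\delta_j\}$ with pairwise distances at least $\kappa\delta_{j+1}$.
\end{itemize}
The first set has $O(m^{1-1/k})$ points, and each of the others has $O(1)$ points. A pair $(z,j)$ occurs with probability at most $2\delta_j$, and only if $z$ lies in the ball of radius $3$. The expected number of pairs is therefore $O(m^{1-1/k})$. Fix a radius for which $|T|=O(m^{1-1/k})$ and the sphere avoids $Z$.

Every $y\in\Sigma$ has a point $u\in T$ with $|y-u|\le\kappa\min_{z\in Z}|y-z|$. By \eqref{eq:quad}, $d(y,u)\le d(y,Z)$. Now take $p\in\Omega$, $x\in X$, and $x'\in Z\setminus X$. For at least one $z\in\{x,x'\}$, the segment from $z$ to $p$ meets $\Sigma$ at a point $y\ne z$. By (P1), $d(p,T)\le d(p,z)$. Thus $T$ separates $X$ from $Z\setminus X$.
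\end{IEEEproof}

\section{Examples}
\label{sec:examples}

Each bound in Theorem~\ref{thm:upper} has a matching example.

\begin{theorem}
\label{thm:lower}
In each of the following settings, and for every sufficiently large $K$, there is a population with a smooth positive density that has the stated property.
\begin{itemize}
\item[(a)] For any nondegenerate test with $M\ge3$: $\Gamma(K)\ge c_MK^{(M-2)/(M-1)}$, where $c_M>0$ depends only on $M$. The density may instead be taken to be supported in any given neighborhood of $p^*$.
\item[(b)] For the paired test with $M\ge4$: $D^*(K+\lfloor c_0K\rfloor)>(1+c_0)\bar D(K)$, where $c_0>0$ is an absolute constant. In particular, $\Gamma(K)>c_0K$.
\item[(c)] For any $\epsilon>0$ and the paired test with $M\ge M_0(\epsilon)$: $\Gamma(K)\ge(1/3-\epsilon)K$.
\end{itemize}
\end{theorem}

\subsection{A Configuration with Two Efficient Partitions}

Parts (a) and (b) come from one construction applied to two families of graphs. Fix $k\ge2$ and set
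\[
R=10k,\qquad \rho=\frac1{5\sqrt k},\qquad e=\frac{(1,\ldots,1)}{\sqrt k}\in\mathbb R^k .
\]
Let $G=(V,E)$ be a graph with degrees at most $2k$. It has \emph{expansion at least $h$} if every set $X$ of at most half of the vertices is left by at least $h|X|$ edges.

\begin{definition}
A \emph{drawing} of $G$ has a \emph{site} $z\in\mathbb R^k$ for each vertex and each edge, two \emph{site atoms} $z\pm e$ for each site, and an atom called a \emph{bond} for each incident vertex--edge pair. A bond $b$ has a nonempty set of active coordinates, and $s_b(a)$ denotes the Euclidean distance from $a$ to $b$ in those coordinates. The following are required.
\begin{itemize}
\item[(D1)] Distinct sites are at least $2R$ apart.
\item[(D2)] Each bond $b$ is \emph{attached} to one atom of its vertex's site and one atom of its edge's site. At these two atoms, $s_b\le R-4\rho$. At all other site atoms, and at all sites, $s_b\ge R$.
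\item[(D3)] For every $a\in\mathbb R^k$, at most $2^k$ bonds have $s_b(a)<R$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:tent}
Suppose that $G$ has a drawing and has expansion at least $h\in(0,1]$. Let $0<\zeta\le\rho^2/8$, and put
\[
K_-=2|V|+|E|,\qquad K_+=|V|+2|E| .
\]
The atoms can be weighted so that, for all $K\ge1$,
\begin{equation}
\label{eq:tent}
Q(K)\ge\Lambda-K+ch\min\{|K-K_-|,|K-K_+|\},
\end{equation}
with equality at $K_-$ and $K_+$. Here $\Lambda$ is at most the number of atoms, and $c\in(0,1]$ depends only on $k$ and $\zeta$. In addition,
\begin{equation}
\label{eq:ends}
Q(K_-)\ge(1-2\zeta)|E|,\qquad Q(K_+)\le|V|+2\zeta|E| .
\end{equation}
The configuration is isotropic if all coordinates of all bonds are active.
\end{lemma}

\begin{IEEEproof}
We assign prices to the atoms so that certain clusters exactly pay for their category, while every other cluster falls short.

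\emph{Weights and prices.} Let $\eta=\zeta/(2^kR^2)$ and $\tau=(R-2\rho)^2$. Since $\rho(2R-5\rho)\ge1$,
\begin{equation}
\label{eq:margin}
(R-3\rho)^2\le\tau-1,\qquad (R-\rho)^2\ge\tau+1 .
\end{equation}
Give each bond weight $\eta$ in its active coordinates and zero in the others, so that $q_b=\eta s_b^2$. Give the two atoms of a site $z$ a weight $m_z\in[1/4,1/2]$ in every coordinate.

A \emph{tile} is a cluster of one of two kinds: the \emph{pair} $\{z+e,z-e\}$ of a site, or the \emph{star} of a site atom, which consists of that atom and all bonds attached to it. By (D3), a star has at most $2^k$ bonds. Give each bond the price $\pi_b=\eta\tau$. Give a site atom $x$ with $n_x$ attached bonds the price
\[
\pi_x=1+\cost(\text{star of }x)-n_x\eta\tau .
\]
Placing the center at $x$ shows that the star costs at most $n_x\eta\tau\le\zeta$. Hence $1-\zeta\le\pi_x\le1$. Choose $m_z$ so that
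\begin{equation}
\label{eq:tune}
\pi_{z+e}+\pi_{z-e}=1+2m_z .
\end{equation}
This is possible because the left side is a continuous function of $m_z$ alone, with values in $[3/2,2]$.

Define the \emph{slack} of a nonempty cluster by
\[
\sigma(C)=1+\cost(C)-\sum_{x\in C}\pi_x .
\]
Stars have zero slack by definition. A pair costs $2m_z$, so pairs have zero slack by \eqref{eq:tune}. If $\Lambda$ is the sum of all prices, then a partition into exactly $K$ clusters costs
\begin{equation}
\label{eq:slack}
\Lambda-K+\sum_C\sigma(C).
\end{equation}

\emph{Other clusters have positive slack.} We claim that
\begin{equation}
\label{eq:gap}
\sigma(C)\ge\frac{\eta|C|}{2^k+2}\quad\text{if $C$ is not a tile.}
\end{equation}
Let $a$ be an optimal center for $C$, and write $\xi_x=q_x(a)-\pi_x$, so that $\sigma(C)=1+\sum_{x\in C}\xi_x$. Let $n$ be the number of bonds in $C$. By (D3) and \eqref{eq:margin}, all but at most $2^k$ bonds have $\xi_b\ge\eta$, and the exceptions have $\xi_b\ge\eta-\eta R^2$. The bonds of $C$ therefore contribute at least $\eta n-\zeta$. There are three cases.

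If $C$ has no site atom, then $\sigma(C)\ge1-\zeta+\eta n\ge\eta|C|$.

Suppose that $C$ has atoms from two or more sites. By (D1), at most one site is at distance less than $R$ from $a$. Its atoms have $\xi_x\ge-1$. Every other site atom has $\xi_x\ge(R-1)^2/4-1\ge5$, and $C$ contains $f\ge1$ of these. The site atoms thus contribute at least $5f-2\ge f+2$, which is at least their number. Again $\sigma(C)\ge\eta|C|$.

In the remaining case, $C$ has the same site atoms as some tile $C'$. Let $a'$ be the site atom if $C'$ is a star, and the site if $C'$ is a pair. By $\pi_x\le1$ for a star and by \eqref{eq:tune} for a pair, one plus the contribution of the site atoms is at least $|a-a'|^2/4$. If $|a-a'|>\rho$, then
\[
\sigma(C)\ge\rho^2/4-\zeta+\eta n\ge\eta(n+2)\ge\eta|C|.
\]
If $|a-a'|\le\rho$, use (D2), \eqref{eq:margin}, and the fact that $s_b$ is $1$-Lipschitz. They give $\xi_b\le-\eta$ for the bonds of $C'$ and $\xi_b\ge\eta$ for all other bonds. Consequently,
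\[
\sigma(C)\ge1+\sum_{x\in C'}\xi_x+\eta|C\mathbin\triangle C'|\ge\sigma(C')+\eta|C\mathbin\triangle C'|=\eta|C\mathbin\triangle C'| .
\]
Since $C\ne C'$ and $|C'|\le2^k+1$, this proves \eqref{eq:gap}.

\emph{The two partitions.} The stars at vertex sites and the pairs at edge sites form a partition $\mathcal A$ with $K_-$ clusters. The pairs at vertex sites and the stars at edge sites form a partition $\mathcal B$ with $K_+$ clusters. All slacks are non-negative, so \eqref{eq:slack} shows that both are optimal and that $Q(K_\pm)=\Lambda-K_\pm$. A pair costs between $1-2\zeta$ and $1$, and a star costs at most $\zeta$. This gives \eqref{eq:ends}.

\emph{Intermediate partitions have an interface.} Form a bipartite graph $H$ on $\mathcal A\cup\mathcal B$ with one edge for each atom, joining the two tiles that contain it. Consider any partition into exactly $K$ clusters. Let $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$ be the tiles that it uses, and let $U$ be the number of atoms in its other clusters. Set $X=\mathcal A'\cup(\mathcal B\setminus\mathcal B')$.

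The two tiles containing an atom cannot both be used. So an edge of $H$ crosses the cut $(X,X^c)$ exactly when neither end is used, and the cut has $U$ edges. At most $U$ clusters are not tiles, and hence
\begin{equation}
\label{eq:count}
|K-K_+|\le|X|+U,\qquad |K-K_-|\le|X^c|+U .
\end{equation}

Assign each edge of $G$ to one of its ends. For $v\in V$, form a block from the three tiles of $v$ and the three tiles of each edge assigned to $v$. Blocks are connected in $H$ and have at most $3(2k+1)$ tiles. Each edge of $G$ yields its own edge of $H$ between the corresponding blocks.

The cut splits at most $U$ blocks. Let $V_1$ and $V_0$ consist of the vertices whose blocks lie in $X$ and in $X^c$, respectively. Each of these sets is left by at most $(2k+1)U$ edges of $G$: at most $2kU$ go to split blocks, and at most $U$ go to the other set. The smaller of $V_0,V_1$ therefore has at most $(2k+1)U/h$ vertices, and
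\[
\min\{|X|,|X^c|\}\le3(2k+1)\left(U+(2k+1)U/h\right).
\]
With \eqref{eq:count}, this gives $U\ge c'h\min\{|K-K_-|,|K-K_+|\}$, where $c'>0$ depends only on $k$. By \eqref{eq:slack} and \eqref{eq:gap}, the partition costs at least the right side of \eqref{eq:tent}. That expression is nonincreasing in $K$ because $ch\le1$, so the bound also covers partitions with fewer than $K$ clusters.
\end{IEEEproof}

Suppose that $\Delta=K_+-K_-$ is positive and that $K$ lies in the middle half of $[K_-,K_+]$. The chord of $Q$ between $K_-$ and $K_+$ has value $\Lambda-K$ at $K$, whereas \eqref{eq:tent} gives
\begin{equation}
\label{eq:defect}
Q(K+j)\ge\Lambda-K+\frac{ch\Delta}{8}\qquad\text{for }0\le j\le\frac{ch\Delta}{16}.
\end{equation}
In the next two proofs, we take $\zeta=\rho^2/8$.

\subsection{Grids}
\label{sec:grid}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k=M-1$, and let $G$ be the grid on $\{1,\ldots,\ell\}^k$. Join each ordered pair of vertices by the path that corrects the coordinates in order. An edge lies on at most $\ell^{k+1}$ of these paths. A set $X$ of at most half of the vertices splits at least $|X|\ell^k$ ordered pairs. So the expansion is at least $h=1/\ell$.

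Put the site of vertex $v$ at $4Rv$, and put the site of each edge midway between the sites of its ends. Put each bond midway between its two sites, with all coordinates active. The sites are distinct points of $2R\mathbb Z^k$, which gives (D1). A bond is at distance $R$ from its two sites and at least $\sqrt5R$ from the others. Its squared distances to the two atoms of either of its sites are
\[
R^2-20\sqrt k+1\le(R-4\rho)^2\qquad\text{and}\qquad R^2+20\sqrt k+1>R^2 .
\]
This gives (D2). The bonds are distinct points of $R\mathbb Z^k$, which gives (D3).

As $\ell\to\infty$, we have $K_-\sim(k+2)\ell^k$ and $K_+\sim(2k+1)\ell^k$. Since $k\ge2$, every large $K$ lies in the middle half of $[K_-,K_+]$ for some $\ell$. Then $h\Delta\sim(k-1)\ell^{k-1}$ is of order $K^{1-1/k}$. The result follows from \eqref{eq:defect} and Lemma~\ref{lem:transfer}(i).
\end{IEEEproof}

The proofs of Theorems~\ref{thm:upper}(c) and~\ref{thm:lower}(a) also apply directly to squared error. The largest convexity defect of ordinary $K$-means, over boundedly supported distributions in $\mathbb R^k$, is therefore $\Theta(K^{1-1/k})$ for each $k\ge2$.

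\subsection{Expanders and Four Hypotheses}

In the paired test, a member whose prior is concentrated on one pair is unaffected by the threshold used for the other pair. Such members can link categories that are otherwise far apart. This allows an expander to be drawn with only two coordinates.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(b)]
There is an absolute constant $h\in(0,1]$ such that, for every large $N$, some $4$-regular graph on $\{1,\ldots,N\}$ has expansion at least $h$ \cite{Boll}. Orient this graph along an Euler tour. At each vertex, label the two outgoing edges by $\alpha=\pm1$ and the two incoming edges by $\beta=\pm1$.

Take $k=2$. Put the site of vertex $v$ at $(8Rv,8Rv)$. For an edge from $u$ to $v$ with labels $\alpha$ and $\beta$, put its site at
\[
(8Ru+2R\alpha,\ 8Rv+2R\beta).
\]
Its bond with $u$ has only the first coordinate active, with position $8Ru+R\alpha$. Its bond with $v$ has only the second coordinate active, with position $8Rv+R\beta$.

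In each coordinate, the sites occupy distinct multiples of $2R$, which gives (D1). For a bond $b$, the distance $s_b$ equals $R$ at its two sites and is at least $3R$ at all other sites. At the atoms of its own sites it equals $R\pm1/\sqrt2$, and $1/\sqrt2>4\rho$. This gives (D2). The bonds active in a given coordinate occupy distinct odd multiples of $R$, which gives (D3).

Here $K_-=4N$, $K_+=5N$, and $\Lambda\le10N$. Every large $K$ lies in the middle half of $[4N,5N]$ for some $N$. By \eqref{eq:defect},
\[
Q(K+j)>(1+ch/80)(\Lambda-K)\qquad\text{for }0\le j\le chN/16 .
\]
Lemma~\ref{lem:transfer}(ii) gives the result with $c_0=ch/80$.
\end{IEEEproof}

\subsection{Many Hypotheses}

The last example realizes a partial covering instance, in the spirit of \cite{Mestre}, with a number of hypotheses that does not depend on $K$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}(c)]
We may assume $\epsilon<1/3$. Let $N=\lfloor2K/3\rfloor$, and take vertex sets $V_1$ and $V_2$ of sizes $N$ and $2N$. Join them by the union of $r$ independent uniformly random two-to-one maps from $V_2$ to $V_1$. Given subsets of the two sides, each of size at least $\epsilon N$, have no edge between them with probability at most $(1-\epsilon)^{\epsilon Nr}$. There are at most $2^{3N}$ pairs of subsets. So for some $r$ depending only on $\epsilon$, there is an outcome in which every such pair is joined. Call its edges \emph{heavy}.

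Add $2N$ new \emph{light} edges, two at each vertex of $V_1$ and one at each vertex of $V_2$. For large $N$, Hall's theorem allows this without parallel edges. The degrees are bounded in terms of $\epsilon$.

The atoms are the edges of this graph. Let $L$ be large. There are two kinds of coordinates, and all weights not specified below are zero.
\begin{itemize}
\item Color the edges so that two edges get different colors if they meet or are joined by a third edge. Introduce a coordinate for each pair of colors. The edges of those two colors form connected components with at most two edges each. Give these edges weight $L$, and give each component its own integer position.
\item Color $V_1$ so that vertices with a common neighbor get different colors. Introduce a coordinate for each color. At every vertex of that color, give the heavy edges position $0$ and weight $L$. Give its two light edges positions $+1$ and $-1$ and weight one.
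\end{itemize}
Greedy coloring bounds the number of coordinates in terms of $\epsilon$ alone.

Grouping the edges by their ends in $V_2$ gives $Q(2N)=0$. Grouping them by their ends in $V_1$ gives $Q(N)\le2N$. Since $3N/2\le K\le2N$, the chord between $N$ and $2N$ has value at most $N$ at $K$.

Now fix a partition into $K'<(2-\epsilon)N$ clusters and let $L\to\infty$. If a cluster contains two disjoint edges, its cost tends to infinity. Otherwise, because the graph is bipartite, the edges of each cluster share a vertex. Choose one such vertex as the hub of the cluster.

More than $\epsilon N$ vertices of $V_2$ are not hubs. More than $(1-\epsilon)N$ vertices of $V_1$ have a heavy edge to one of them. So more than $(1-\epsilon)N$ clusters have their hub in $V_1$ and contain a heavy edge. In the limit, each of these clusters costs at least its number of light edges. Any other cluster costs at least its number of light edges minus one, since it contains at most two, and two together cost at least $2$. The limiting total is therefore at least
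\[
2N-\bigl(K'-(1-\epsilon)N\bigr)>N .
\]
There are finitely many partitions, so for large $L$ we have $Q(K')>N$ for all $K'<(2-\epsilon)N$. Lemma~\ref{lem:transfer}(ii) gives a population with $\Gamma(K)\ge(2-\epsilon)N-K$. This is at least $(1/3-\epsilon)K$ for large $K$.
\end{IEEEproof}

\section{Implications for Human Decision Making}
\label{sec:impl}

In the model of \cite[Sec.~VI]{VV}, two groups have the same distribution of priors and are encountered in the proportion $w:b$. A decision maker with $K_t$ categories chooses positive integers $K_w$ and $K_b$, with sum $K_t$, to minimize
\begin{equation}
\label{eq:alloc}
wD^*(K_w)+bD^*(K_b).
\end{equation}
With two hypotheses, Theorem~\ref{thm:binary}(a) has two consequences. When $w=b$, the most even split is optimal. For any $w$ and $b$, an optimal allocation can be built by handing out categories one at a time \cite{Fox}, so a larger memory never has to hurt either group. Both conclusions fail for every nondegenerate test with more than two hypotheses.

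\begin{theorem}
\label{thm:alloc}
Fix a nondegenerate test with $M\ge3$, and let $\epsilon>0$. Each of the following occurs for some population with a smooth positive density, and the budgets can be arbitrarily large.
\begin{itemize}
\item[(a)] For $w=b$ and some $K_t$, every optimal allocation gives one group more than $M-1-\epsilon$ times the MBRE of the other.
\item[(b)] For some $w>b$ and $K_t<K_t'$, the optimal allocations are unique, and the minority has at least two categories under $K_t$ but only one under $K_t'$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Use the grid of Section~\ref{sec:grid}, with $k=M-1$ and $\ell$ large. The conclusions rest on finitely many strict inequalities, so by Lemma~\ref{lem:transfer} we may replace $D^*$ by $Q$. Put $F(K)=Q(K)+K-\Lambda$. By \eqref{eq:tent}, $F$ vanishes at $K_\pm$ and is at least $ch$ elsewhere.

(a) Let $K_t=K_-+K_+$. Minimizing \eqref{eq:alloc} is the same as minimizing $F(K_w)+F(K_b)$. The only optimal allocations are $(K_-,K_+)$ and $(K_+,K_-)$. Since $|E|/|V|\to k$, inequality \eqref{eq:ends} gives $Q(K_-)/Q(K_+)>k-\epsilon$ for small $\zeta$ and large $\ell$.

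(b) Let $\mu$ be the maximum of $(Q(1)-Q(j))/(j-1)$ over $j\ge2$, attained at $j=K_0$. We have $Q(1)=O(\ell^{k+2})$. Cutting the grid in half produces two clusters whose weights are of order $\ell^k$ and whose centroids are at a distance of order $\ell$. So $Q(1)-Q(2)$ is of order $\ell^{k+2}$. As $\ell$ grows, $K_0$ therefore stays bounded and $\mu\to\infty$. Fix $\ell$ with $\mu>1$ and $K_-+K_0\le K_+$.

Normalize $b=1$, and let $w=\mu+\delta$ with $0<\delta<ch/K_0$. Up to a term depending only on $K_t$, the objective \eqref{eq:alloc} equals
\[
wF(K_w)+\bigl[Q(K_b)-Q(1)+w(K_b-1)\bigr].
\]
The bracket is at least $\delta(K_b-1)$, with equality at $K_b=1$ and $K_b=K_0$. For the budget $K_t'=K_++1$, the unique optimum is thus $(K_+,1)$. For the smaller budget $K_t=K_-+K_0$, the choice $K_w=K_+$ is infeasible. Every $K_w\ne K_-$ gives a value of at least $ch$, whereas $(K_-,K_0)$ gives $\delta(K_0-1)<ch$.
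\end{IEEEproof}

In \cite{VV}, unequal treatment arises from unequal exposure to the two groups. Part (a) shows that once there are three hypotheses, such as no foul, ordinary foul, and flagrant foul, equal exposure need not remove it. Part (b) shows that enlarging the decision maker's memory can harm the minority. These are worst-case statements about the model, and they do not say how often such populations occur.

\section{Conclusion and Future Work}
\label{sec:conc}

We have determined the order of the largest departure of the optimal MBRE from convexity. Measured in extra categories, it is zero for two hypotheses, $\sqrt K$ for three, and $K$ for four or more. When the Bayes risk error is comparable to squared distance on the region considered, the upper bound improves to order $K^{(M-2)/(M-1)}$, and every nondegenerate test with $M\ge3$ attains that order. Both the upper and the lower bounds come from the size of the interface between two competing categorizations.

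The leading constants for a fixed $M$ remain open. In particular, we have shown that $1/3$ is approached as $M$ grows, but not whether it is attained for any finite $M$. Our populations also change with $K$. It would be interesting to find the growth of the defect for one fixed density, such as a Dirichlet density, which appears to require information beyond the leading term of high-rate theory.

\end{document}
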